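# Robust Linear Dimensionality Reduction for Hypothesis Testing with Uncertain Covariances

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study robust linear dimensionality reduction (RLDR) for a test between two Gaussian distributions whose means and covariances lie in an arbitrary compact convex set. A fixed projection is compared, in worst-case Kullback-Leibler (KL) distance, with an informed designer who learns the true parameters and then picks the best projection to $p$ dimensions. Let $d$ be the dimension of the set of covariances; uncertainty in the means is not counted. When the covariance under the null hypothesis is known, we prove that a fixed projection with $p+\lfloor\sqrt{4d+5}\rfloor-1$ outputs matches the informed designer, whatever the data dimension. This number is optimal to within one output, and for equal means we determine the exact number. Given a linear optimization oracle for the uncertainty set, the projection is computed to any accuracy in polynomially many real-number operations, whereas RLDR without extra outputs admits no approximation ratio unless P = NP. When the null covariance is uncertain, matching can be impossible. A number of outputs depending only on $p$ and $d$ always retains the fraction $1/\min\{p,d+2\}$ of the informed value, and no such number guarantees more than $1/\min\{p,\lfloor d/2\rfloor+1\}$. For $d\ge 2p-2$ the best guaranteed fraction is therefore exactly $1/p$.**

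## I. Introduction

A detector that cannot process a high dimensional observation works with a few linear combinations of its entries. For Gaussian hypotheses these combinations are often chosen to maximize the KL distance between the projected distributions, which by Stein's lemma is the exponent of the false alarm probability [11]. With known parameters and equal means, the best projection consists of generalized eigenvectors of the two covariances [4]. Algorithms for unequal means are given in [5].

The parameters are seldom known exactly. Bajović, Sinopoli and Xavier [1] formulated the RLDR problem, which asks for the projection with the largest worst-case KL distance over a set of means and covariances. They then restricted it to known covariances and to means in ellipsoids aligned with those covariances. They solved this case globally for one output and proposed a greedy method for several. Their paper [2] treats the Chernoff distance and sensor selection under the same uncertainty model.

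For the Fisher criterion no such restriction is needed. Kim, Magnani and Boyd [3] allow any compact convex set of means and covariances and prove a minimax theorem: one fixed direction is as good, in the worst case, as a direction chosen with knowledge of the parameters. However, the Fisher criterion cannot detect a difference in covariance, which is the reason for using the KL distance in [1]. Tests for convex sets of means and covariances are constructed in [6], without a limit on the number of outputs. This leaves the question of what replaces the theorem of [3] for the KL distance. Can a fixed projection match an informed one, and how many outputs does it need?

**Contributions.** We treat the general RLDR problem of [1] for arbitrary compact convex uncertainty sets. The answer depends on whether the null covariance is known.

1. *Known null covariance.* The minimax equality is restored by at most $2\sqrt d+1$ extra outputs, where $d$ is the number of uncertain covariance parameters (Theorem 2). The means may range over a convex set of any dimension and may be coupled with the covariance. The count is exact for equal means and optimal to within one in general (Theorem 5). The projection comes from one convex program and a rank reduction.
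2. *Uncertain null covariance.* A fixed projection with $2d+3$ outputs matches an informed designer who has one output (Theorem 6). Against $p$ informed outputs, the best fraction that can be guaranteed with a number of outputs independent of the data dimension is of order $1/\min\{p,d\}$ for $d\geq1$. It equals $1/p$ when $d\ge 2p-2$ (Theorems 6 and 7). The obstruction is present even if the means and the other covariance are known.

Extra outputs are also needed for computational reasons (Proposition 1).

Our rank reduction uses the perturbation argument of Barvinok [7] and Pataki [8]. The closest earlier use of that argument is in fair principal component analysis [9], where $O(\sqrt k)$ extra dimensions serve $k$ groups, each measured by a linear function of the projector. The KL distance is nonlinear and rewards both large and small variances, so we first construct a relaxation to which the argument applies. Reserving one output for the mean difference is an idea that appears in [5].

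**Paper organization.** Section II fixes notation for known distributions, and section III formulates the robust problem. Section IV treats a known null covariance and section V an uncertain one. Section VI gives two applications, and section VII concludes. The longer proofs are in the appendix.

## II. Linear dimensionality reduction: known distributions

An observation $x\in\mathbb R^n$ obeys one of the hypotheses

$$H_0:\ x\sim\mathcal N(m_0,S_0),\qquad H_1:\ x\sim\mathcal N(m_1,S_1),$$

with $S_0,S_1\succ0$. Write $\theta=(m_0,m_1,S_0,S_1)$ and $m=m_1-m_0$. The detector sees $E^\top x$, where $E$ has full column rank. Its performance depends only on the range $V$ of $E$, and $\dim V$ is the number of outputs.

Let $f(V;\theta)$ be **twice** the KL distance $D_{\rm KL}(H_1\|H_0)$ between the projected distributions. The factor two simplifies the formulas and affects no comparison. With $\varphi(x)=x-1-\log x$, we have $f=c+\mu$, where

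$$c(V;\theta)=\operatorname{tr}\varphi\big((E^\top S_0E)^{-1}E^\top S_1E\big),\qquad
\mu(V;\theta)=\max_{g\in V}\ \{2g^\top m-g^\top S_0g\}. \tag{1}$$

A scalar function of a matrix acts on its eigenvalues. We use three elementary facts.

- **(F1)** Both $c$ and $\mu$ are nonnegative and nondecreasing in $V$. For $c$ this is the data processing inequality applied to zero-mean distributions.
- **(F2)** If a basis $e_1,\dots,e_k$ of $V$ diagonalizes both covariances on $V$, then $f(V;\theta)=\sum_i f(\operatorname{span}e_i;\theta)$. Such a basis always exists.
- **(F3)** If $S_0=I$ and $e_1,\dots,e_k\in V$ are orthonormal, then $c(V;\theta)\ge\sum_i\varphi(e_i^\top S_1e_i)$. This follows from Hadamard's determinant inequality and (F1).

We also use the theorems of Helly and Carathéodory [12] and the minimax theorem [13]. The last states that maximum and minimum commute for a continuous concave-convex function on a product of compact convex sets.

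## III. Linear dimensionality reduction: uncertain distributions

Throughout, $\mathcal U$ is a nonempty compact convex set of parameters $\theta$ with positive definite covariances. Define

$$w_q(\mathcal U)=\max_{\dim V\le q}\ \min_{\theta\in\mathcal U}f(V;\theta),\qquad
v_p(\mathcal U)=\min_{\theta\in\mathcal U}\ \max_{\dim V\le p}f(V;\theta). \tag{2}$$

The *robust value* $w_q$ is the optimal value of the general RLDR problem, equation (4) of [1], with $q$ outputs. The *informed value* $v_p$ is what a designer with $p$ outputs can guarantee if told $\theta$ in advance. Clearly $w_p\le v_p$. Hence a subspace whose worst-case value is at least $v_p$ is also at least as good as the optimal robust design with $p$ outputs.

The *covariance dimension* $d(\mathcal U)$ is the affine dimension of

$$\mathcal S=\{(S_0,S_1):\theta\in\mathcal U\}.$$

It is zero in the model of [1]. It is at most $N-1$ if the covariance pairs are mixtures of $N$ nominal pairs, and at most $n$ if $S_0$ is known and $S_1$ is Toeplitz.

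With no extra outputs, or only a few, the problem cannot be approximated.

*Proposition 1:* Let $m=0$ and $S_0=I$, and let $S_1$ range over a polytope given by its rational vertices. Unless P = NP, no polynomial-time algorithm distinguishes the case $w_1>0$ from the case $w_r=0$, where $r=\lfloor\frac15\log_2n\rfloor$.

*Proof:* See the appendix. ∎

The number of extra outputs that suffices is described by

$$\rho(d)=\max\Big\{a+b:\ a,b\in\mathbb Z_{\ge0},\ \tfrac{a(a+1)}2+\tfrac{b(b+1)}2\le d\Big\}=\lfloor\sqrt{4d+1}\rfloor-1. \tag{3}$$

The closed form holds because, for $a+b=r$, the least value of $\frac{a(a+1)}2+\frac{b(b+1)}2$ is $\lfloor(r+1)^2/4\rfloor$.

## IV. RLDR: solution for a known null covariance

In this section $S_0$ is the same at all points of $\mathcal U$. After a change of coordinates, $S_0=I$, and we write $S=S_1$. Fix $\kappa\ge2$ such that $\kappa^{-1}I\preceq S\preceq\kappa I$ and $\|m\|\le\kappa$ on $\mathcal U$.

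*Theorem 2:* Suppose that $S_0$ is known and $d(\mathcal U)\le d$. Then

$$w_q(\mathcal U)\ge v_p(\mathcal U)\qquad\text{for }q=p+\rho(d+1).$$

If $m=0$ on $\mathcal U$, then $q=p-1+\rho(d+1)$ suffices.

Given $\kappa$, the affine hull of $\mathcal S$, an oracle for linear minimization over $\mathcal U$, and $\varepsilon\in(0,1)$, Algorithm 1 finds a subspace of dimension at most $q$ with worst-case value at least $v_p-\varepsilon$. Its number of operations is polynomial in $n$ and $\log(\kappa/\varepsilon)$.

Here an operation is a real arithmetic operation, a logarithm, an eigendecomposition, the solution of a monotone scalar equation, or an oracle call. For example, if $S_0$ is known and $S_1$ is Toeplitz, then $p+2\sqrt n+1$ outputs suffice for every compact convex uncertainty set.

**A concave relaxation.** For $z<1$ and $\tau\ge0$, put

$$\gamma_\tau(z)=\sup_{x>0}\big\{z(x-1)-(\varphi(x)-\tau)^+\big\},\qquad \gamma(z)=\gamma_0(z)=-z-\log(1-z).$$

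These functions are convex in $z$ and vanish at zero. Also $\gamma_\tau\le\gamma+\tau$.

For $\tau>0$, let $x_-<1<x_+$ solve $\varphi(x)=\tau$. Set $z_\pm=\varphi'(x_\pm)=1-1/x_\pm$ and

$$\pi_\tau(z)=\min\big\{1,\ \max\{z/z_+,\,z/z_-\}\big\}.$$

If $z$ lies between $0$ and $z_\pm$, the supremum defining $\gamma_\tau(z)$ is attained at $x_\pm$. Otherwise it is attained at $1/(1-z)$. Since $z_\pm(x_\pm-1)=\gamma(z_\pm)+\tau$, this gives

$$\gamma_\tau(z)=\begin{cases}\pi_\tau(z)\,\big(\gamma(z_\pm)+\tau\big),& z\text{ between }0\text{ and }z_\pm,\\[2pt] \gamma(z)+\tau,& z\notin(z_-,z_+).\end{cases} \tag{4}$$

One can read $\tau$ as the price of an output, and $\pi_\tau(z)$ as the fraction of an output used by an eigenvalue $z$.

Let $\tau^\star=\varphi(\kappa)$. For symmetric $Z$, define

$$\mathcal Z=\big\{Z:\ (1-\kappa)I\preceq Z\preceq(1-\kappa^{-1})I,\ \operatorname{tr}\pi_{\tau^\star}(Z)\le p\big\},$$

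$$\Psi(Z)=\max_{0\le\tau\le\tau^\star}\{\operatorname{tr}\gamma_\tau(Z)-p\tau\}.$$

Since $\varphi(1/\kappa)\le\varphi(\kappa)$, the interval $[1-\kappa,1-\kappa^{-1}]$ lies in $[z_-(\tau^\star),z_+(\tau^\star)]$, where $\pi_{\tau^\star}$ is convex. The trace of a convex scalar function is a convex function of a symmetric matrix. Thus $\mathcal Z$ is compact and convex, and $\Psi$ is continuous and convex. Consider the concave program

$$\begin{array}{ll}\text{maximize}& J(g,Z)=\displaystyle\min_{\theta\in\mathcal U}\big\{2g^\top m+\operatorname{tr}Z(S-I)\big\}-\|g\|^2-\Psi(Z)\\ \text{subject to}&\|g\|\le\kappa,\quad Z\in\mathcal Z.\end{array} \tag{5}$$

*Lemma 3:* The optimal value of (5) is at least $v_p(\mathcal U)$.

*Proof:* See the appendix. ∎

The next lemma converts any feasible $Z$ into a matrix of small rank with no loss.

*Lemma 4:* For every $Z\in\mathcal Z$ there is a symmetric $Z'\prec I$ of rank at most $p-1+\rho(d+1)$ such that

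$$\operatorname{tr}Z'(S-I)-\operatorname{tr}\gamma(Z')\ \ge\ \operatorname{tr}Z(S-I)-\Psi(Z)\qquad\text{for all }\theta\in\mathcal U. \tag{6}$$

It can be computed in polynomially many operations.

*Proof:* See the appendix. ∎

---

**Algorithm 1** Robust projection for a known null covariance

1. Find a feasible $(g,Z)$ within $\varepsilon$ of the optimum of (5). If $m=0$ on $\mathcal U$, take $g=0$.
2. Compute $Z'$ from $Z$ by Lemma 4.
3. Return $V=\operatorname{range}Z'+\operatorname{span}g$.

---

*Proof of Theorem 2:* The dimension bounds follow from Lemma 4. Let $e_i$ be orthonormal eigenvectors of $Z'$ with nonzero eigenvalues $z_i'$. By (F3) and the definition of $\gamma$,

$$c(V;\theta)\ge\sum_i\varphi(e_i^\top Se_i)\ge\sum_i\big\{z_i'(e_i^\top Se_i-1)-\gamma(z_i')\big\}=\operatorname{tr}Z'(S-I)-\operatorname{tr}\gamma(Z').$$

By (1), $\mu(V;\theta)\ge2g^\top m-\|g\|^2$. Adding these bounds and using (6) gives $f(V;\theta)\ge J(g,Z)$ on $\mathcal U$. By Lemma 3, an exact maximizer of (5) yields $w_q\ge v_p$, and an $\varepsilon$-maximizer loses at most $\varepsilon$.

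It remains to bound the cost of step 1. The feasible set contains a ball of radius $1/(2n)$. Its diameter and the range of $J$ are polynomial in $n$ and $\kappa$. By (4), the derivative of $\gamma_\tau(z)$ in $\tau$ is $\pi_\tau(z)$, which is nonincreasing in $\tau$. So the maximum defining $\Psi$ is attained at $\tau=0$ if $\operatorname{rank}Z\le p$, and otherwise at a root of $\operatorname{tr}\pi_\tau(Z)=p$.

An eigendecomposition and one oracle call therefore give either a hyperplane separating $(g,Z)$ from the feasible set, or the value and a supergradient of $J$. The ellipsoid method [14] then reaches accuracy $\varepsilon$ within the stated bound. ∎

### A. The number of outputs is optimal

*Theorem 5:* Let $p\ge1$ and $d\ge0$.

1. There is a set $\mathcal U$ with $S_0=I$, $m=0$ and $d(\mathcal U)\le d$ such that $w_q<v_p$ for all $q<p-1+\rho(d+1)$.
2. There is a set $\mathcal U$ with $S_0=I$ and $d(\mathcal U)\le d$ such that $w_q<v_p$ for all $q<p+\rho(d)$.

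*Proof:* See the appendix. ∎

For equal means, the number of outputs needed in the worst case is thus exactly $p-2+\lfloor\sqrt{4d+5}\rfloor$. For general means it lies between $p+\rho(d)$ and $p+\rho(d+1)$. These two bounds differ by at most one, and they coincide unless $d+1=\lfloor j^2/4\rfloor$ for some integer $j$.

## V. RLDR: uncertain null covariance

We now let all four parameters vary. The function $f(V;\cdot)$ is then no longer convex. Two weaker properties survive: it is quasiconvex when $\dim V=1$, and its covariance part is subadditive under convex combinations. Each leads to a guarantee.

*Theorem 6:* For every $\mathcal U$ with $d(\mathcal U)\le d$ and every $p\ge1$,

$$w_{2d+3}\ \ge\ v_1\ \ge\ \frac{v_p}{p},\qquad\qquad w_{(d+1)p+1}\ \ge\ \frac{v_p}{d+2}. \tag{7}$$

*Proof:* See the appendix. ∎

The inequality $w_{2d+3}\ge v_1$ is a KL counterpart of the theorem of [3], for equally general uncertainty sets. One might expect more outputs to remove the factors $p$ and $d+2$ in (7). They do not.

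*Theorem 7:* Let $p,q\ge1$, $d\ge0$, $\varepsilon>0$ and $k=\min\{p,\lfloor d/2\rfloor+1\}$. There are a data dimension $n$ and a set $\mathcal U$ with $m=0$, $S_1=I$, $d(\mathcal U)\le d$ and $v_p>0$ such that

$$w_q\le\Big(\frac1k+\varepsilon\Big)v_p.$$

The same bound holds if the subspace is drawn at random and is judged by $\min_\theta\mathbb E f(V;\theta)$.

The construction has two groups of coordinates. The first has $k$ coordinates. All of them are informative in the interior of the uncertainty set, but only one direction is informative at an extreme point. The second group is large, and each of its coordinates is informative only near a small part of the boundary. The informed designer switches between the groups, while a fixed projection cannot cover the boundary.

*Proof:* Let $u(t)\in\mathbb R^k$ have entries

$$u_i(t)=\binom{k-1}{i}^{1/2}\cos^{k-1-i}t\ \sin^it,\qquad i=0,\dots,k-1.$$

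These are unit vectors. Let $\mathcal X$ be the convex hull of the matrices $u(t)u(t)^\top$, $0\le t\le\pi$. Their entries are multiples of $2k-1$ monomials in $\cos t$ and $\sin t$, and their trace is one. Hence $\mathcal X$ has dimension at most $2k-2\le d$.

For a unit vector $y$, the function $y^\top u(t)$ has finitely many zeros in $[0,\pi]$. By dominated convergence and Dini's theorem,

$$\omega(\eta):=\max_{\|y\|=1}\ \frac1\pi\int_0^\pi\frac{\eta\,dt}{\eta+(y^\top u(t))^2}\ \longrightarrow\ 0\qquad\text{as }\eta\downarrow0. \tag{8}$$

Take $L\ge1$ and $\eta=1/(4kL)$, and let $\mathcal Y$ be a finite $\eta/2$-net of the unit sphere in $\mathbb R^k$. Let $\mathcal U$ consist of the parameters with zero means, $S_1=I$ and

$$S_0(X)=\operatorname{diag}\Big(I_k+e^LX,\ \big(\eta+y^\top Xy\big)_{y\in\mathcal Y}\Big),\qquad X\in\mathcal X.$$

*The informed value.* An eigenvector of $S_0$ with eigenvalue $s$ contributes $\log s+1/s-1$ to $f$. If $\lambda_{\min}(X)\ge\eta$, the first $k$ coordinates give at least $k(L+\log\eta-1)$.

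Otherwise some $y\in\mathcal Y$ has $y^\top Xy\le2\eta$. Its coordinate has $\eta\le s\le3\eta$ and gives at least $\frac43kL+\log\eta-1$. In both cases,

$$v_p\ge k\big(L-\log(4kL)-1\big). \tag{9}$$

*The robust value.* Let $E$ be an orthonormal basis matrix of a subspace $V$ with $\dim V\le q$, and take $X=u(t)u(t)^\top$. Then $S_0\preceq2I+e^L\tilde u\tilde u^\top$, where $\tilde u=(u(t),0)$. Therefore

$$\log\det(E^\top S_0E)\le L+(\log 2)\dim V.$$

Since $(E^\top S_0E)^{-1}\preceq E^\top S_0^{-1}E$, it follows that

$$f(V;\theta)\le L+\operatorname{tr}(E^\top S_0^{-1}E).$$

Now average over $t$. The first block of $S_0^{-1}$ is at most $I_k$. The remaining block is diagonal, and by (8) each of its entries has average at most $\omega(\eta)/\eta$. So the average of $f(V;\theta)$ is at most

$$L+q\max\{1,\ 4kL\,\omega(\eta)\}=L+o(L)\qquad(L\to\infty).$$

This holds for every $V$, and hence also for a random $V$. Comparing with (9) for large $L$ proves the theorem. ∎

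Let $\Gamma(p,d)=\sup_q\inf_{\mathcal U}w_q/v_p$, where the infimum runs over all data dimensions and all $\mathcal U$ with $d(\mathcal U)\le d$ and $v_p>0$. Theorems 6 and 7 give

$$\frac1{\min\{p,\ d+2\}}\ \le\ \Gamma(p,d)\ \le\ \frac1{\min\{p,\ \lfloor d/2\rfloor+1\}}.$$

In particular, $\Gamma(p,d)=1/p$ for $d\ge2p-2$. Already with two uncertain parameters in $S_0$, no fixed number of outputs guarantees more than half the value of two informed outputs.

## VI. Application: robust detection

### A. One test for all alternatives

Suppose that $H_0$ is fully known, say $\mathcal N(0,I)$. Then Algorithm 1 also supplies a detector.

Let $\hat m$ and $\hat S$ be the sample mean and the centered sample covariance, normalized by $1/N$, of $N$ independent observations. The statistic

$$T=2g^\top\hat m+\operatorname{tr}Z'(\hat S-I)$$

depends only on their projections onto $V$. Decide $H_1$ when $T\ge t$, where

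$$t=\min_{\theta\in\mathcal U}\{2g^\top m+\operatorname{tr}Z'(S-I)\}-\varepsilon.$$

By the law of large numbers, the miss probability tends to zero for every $\theta\in\mathcal U$. Under $H_0$, $\hat m$ is independent of the Wishart matrix $N\hat S$, so

$$\mathbb E\,e^{NT/2}=\det(I-Z')^{1/2}\exp\Big\{\tfrac N2\big(\|g\|^2+\operatorname{tr}\gamma(Z')\big)\Big\}.$$

Markov's inequality and (6) give a false alarm exponent of at least $v_p/2-\varepsilon$. Thus one fixed test comes within $\varepsilon$ of the worst-case Stein exponent of the informed designer.

### B. Noise known up to a factor

The example in Theorem 7 uses null covariances with a very large dynamic range. When the event adds a signal to the noise, a bounded range causes only a bounded loss.

*Corollary 8:* Suppose that $d(\mathcal U)\le d$, and that $S_1\succeq S_0$ and $\bar S/\beta\preceq S_0\preceq\bar S$ on $\mathcal U$, for a fixed matrix $\bar S$ and some $\beta\ge1$. Then $w_{p+\rho(d+1)}\ge v_p/\beta^2$.

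*Proof:* Map $\theta$ affinely to $\bar\theta=(m_0,m_1,\bar S,\bar S+S_1-S_0)$. This adds independent noise with covariance $\bar S-S_0$ under both hypotheses, so $f(V;\bar\theta)\le f(V;\theta)$.

On any $V$, the ordered eigenvalues of $S_1-S_0$ relative to $S_0$ are at most $\beta$ times those relative to $\bar S$. Comparing derivatives shows that $\varphi(1+\beta x)\le\beta^2\varphi(1+x)$ for $x\ge0$. Also $\mu(V;\theta)\le\beta\mu(V;\bar\theta)$. Hence $f(V;\theta)\le\beta^2f(V;\bar\theta)$. Apply Theorem 2 to the image of $\mathcal U$. ∎

## VII. Conclusion

We compared fixed and informed projections for Gaussian testing over arbitrary compact convex uncertainty sets. With a known null covariance, about $2\sqrt d$ extra outputs remove the worst-case cost of not knowing the parameters. That many can be necessary, and the projection can be computed efficiently. With an uncertain null covariance, a loss of order $\min\{p,d\}$ can remain for any prescribed number of outputs.

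Three points are not settled. For unequal means, the bounds of section IV differ by one for a sparse set of values of $d$. For $d<2p-2$, the bounds on $\Gamma(p,d)$ can differ by a constant factor. Finally, Theorem 6 is an existence result, and we claim no efficient algorithm for it.

## Appendix

**Proof of Proposition 1.** Take a graph on $n$ vertices and an integer $1\le k\le n$, and put $\delta=1/(16n)$. Consider the following linear functionals of a symmetric matrix $Z$:

- $\operatorname{tr}Z$;
- $\frac2k\operatorname{tr}Z-Z_{ii}$, for each $i$;
- $Z_{ii}+Z_{jj}\pm2Z_{ij}+\delta\operatorname{tr}Z$, for each $i\ne j$;
- $\delta\operatorname{tr}Z-Z_{ij}$, for each edge $ij$.

Write them as $\operatorname{tr}(ZA_l)$ with $A_l$ symmetric. Then $\|A_l\|\le3$. Let $S_1$ range over the convex hull of the matrices $I+A_l/4$.

The worst-case value of $V$ is positive exactly when $0\notin\operatorname{conv}\{E^\top A_lE\}$. By separation, $w_r>0$ exactly when some symmetric $Z$ of rank at most $r$ makes all the functionals positive. If $x$ is the indicator vector of an independent set of size $k$, then $Z=xx^\top$ does so, and $w_1>0$.

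Conversely, suppose that $Z$ has rank at most $r$ and makes all the functionals positive. Scale it so that $\operatorname{tr}Z=1$. The diagonal entries that are at least $1/(2n)$ sum to at least $1/2$, and each is below $2/k$. Split them into at most $\log_2(8n)$ dyadic ranges. Some range $[s,2s)$, with $s\ge1/(2n)$, contains at least $k/(4\log_2(8n))$ of them.

The corresponding principal submatrix has entries of absolute value at most $3s$, and its rows span at most $r$ dimensions. The standard volume bound covers these rows by $25^r$ balls of radius $s/4$ in the maximum norm. If rows $i$ and $j$ lie in the same ball, then $Z_{ij}\ge Z_{ii}-s/2>\delta$, so $ij$ is not an edge. The graph therefore has an independent set of size at least $k/(4\cdot25^r\log_2(8n))$.

We have $25^r\le n^{0.93}$. Running a distinguishing algorithm for every $k$ would thus approximate the independence number within $n^{0.95}$ for large $n$. Approximation within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [10]. ∎

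**Proof of Lemma 3.** Put

$$\ell(g,Z;\theta)=2g^\top m-\|g\|^2+\operatorname{tr}Z(S-I)-\Psi(Z).$$

This function is concave in $(g,Z)$ and affine in $\theta$. By the minimax theorem, the value of (5) is $\min_\theta\max_{g,Z}\ell$. It is therefore enough to show that, for each $\theta$ and each $V$ with $\dim V\le p$, some feasible $(g,Z)$ has $\ell\ge f(V;\theta)$.

Let $E$ be an orthonormal basis matrix of $V$, and take

$$g=m,\qquad Z=E\big(I-(E^\top SE)^{-1}\big)E^\top.$$

The eigenvalues of $Z$ lie in $[1-\kappa,1-\kappa^{-1}]$, and at most $p$ of them are nonzero. Hence $Z\in\mathcal Z$. From $\gamma_\tau(0)=0$ and $\gamma_\tau\le\gamma+\tau$ we get $\Psi(Z)\le\operatorname{tr}\gamma(Z)$.

For $z=1-1/x$ we have $z(x-1)-\gamma(z)=\varphi(x)$. Summing over the eigenvalues $x$ of $E^\top SE$ gives $\operatorname{tr}Z(S-I)-\operatorname{tr}\gamma(Z)=c(V;\theta)$. Thus $\ell\ge\|m\|^2+c(V;\theta)\ge f(V;\theta)$. ∎

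**Proof of Lemma 4.** If $\operatorname{rank}Z\le p$, take $Z'=Z$. This works because $\Psi(Z)\ge\operatorname{tr}\gamma(Z)$ and $\rho(d+1)\ge1$.

Otherwise, the continuous function $\tau\mapsto\operatorname{tr}\pi_\tau(Z)$ equals $\operatorname{rank}Z>p$ for small $\tau>0$, and is at most $p$ at $\tau^\star$. Fix $\tau$ at which it equals $p$.

Let $Z_0$ be the part of $Z$ belonging to eigenvalues outside $(z_-,z_+)$, and let $k$ be its rank. Let $F_+$ and $F_-$ be the spans of the eigenvectors with eigenvalues in $(0,z_+)$ and $(z_-,0)$. For a pair $X=(X_+,X_-)$ of symmetric matrices supported on $F_+$ and $F_-$, with $0\preceq X_\pm\preceq I$, define

$$Z(X)=Z_0+z_+X_++z_-X_-,$$

$$C(X)=\operatorname{tr}\gamma(Z_0)+\gamma(z_+)\operatorname{tr}X_++\gamma(z_-)\operatorname{tr}X_-.$$

Then $Z(X)\prec I$. Convexity of $\gamma$ and $\gamma(0)=0$ give

$$\operatorname{tr}\gamma(Z(X))\le C(X). \tag{10}$$

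The given matrix is $Z=Z(X^0)$ for a pair with $\operatorname{tr}X^0_++\operatorname{tr}X^0_-=p-k$. By (4),

$$C(X^0)=\operatorname{tr}\gamma_\tau(Z)-p\tau\le\Psi(Z). \tag{11}$$

Choose a point $S^\circ$ and matrices $D_1,\dots,D_d$ such that every possible $S$ lies in $S^\circ+\operatorname{span}\{D_j\}$. Starting from $X^0$, we modify $X$ while preserving the $d+1$ quantities

$$\operatorname{tr}X_++\operatorname{tr}X_-,\qquad \operatorname{tr}Z(X)D_1,\ \dots,\ \operatorname{tr}Z(X)D_d,$$

and without decreasing the affine function $G(X)=\operatorname{tr}Z(X)(S^\circ-I)-C(X)$.

Let $a$ and $b$ be the numbers of eigenvalues of $X_+$ and $X_-$ in $(0,1)$. The symmetric perturbations supported on the corresponding eigenspaces form a space of dimension $a(a+1)/2+b(b+1)/2$. If this exceeds $d+1$, some nonzero perturbation preserves all $d+1$ quantities. Choose its sign so that $G$ does not decrease, and move along it until another eigenvalue reaches $0$ or $1$. This reduces $a+b$. After at most $n$ steps, (3) gives $a+b\le\rho(d+1)$.

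Set $Z'=Z(X)$ for the final pair. If $a+b=0$, its rank is $p$. Otherwise the trace constraint allows at most $p-k-1$ eigenvalues of $X_\pm$ equal to one, so its rank is at most $p-1+a+b$.

Finally, the preserved quantities and the monotonicity of $G$ give, for every possible $S$,

$$\operatorname{tr}Z'(S-I)-C(X)\ge\operatorname{tr}Z(S-I)-C(X^0).$$

Together with (10) and (11), this is (6). ∎

**Proof of Theorem 5.** We first treat $p=1$ and then add $p-1$ coordinates.

*Part 1 for $p=1$.* Choose $a,b$ attaining $\rho(d+1)$ in (3), and put $k=a+b$. On $\mathbb R^k$, let $m=0$ and

$$S'=\operatorname{diag}(I_a+X/2,\ I_b-Y/2),\qquad X,Y\succeq0,\quad \operatorname{tr}X+\operatorname{tr}Y=1.$$

The covariance dimension is at most $d$. Some eigenvalue of $X$ or $Y$ is at least $1/k$, so $v_1>0$.

Given a hyperplane with unit normal $(\nu_+,\nu_-)$, take $X=\nu_+\nu_+^\top$ and $Y=\nu_-\nu_-^\top$. For $y=(y_+,y_-)$ in the hyperplane,

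$$2y^\top(S'-I)y=(\nu_+^\top y_+)^2-(\nu_-^\top y_-)^2=0.$$

The projected distributions coincide, so $w_{k-1}=0$.

*Part 2 for $p=1$.* Choose $a,b$ attaining $\rho(d)$, put $k=a+b+1$, and let $M\ge2$. On $\mathbb R^k$, take $m_0=0$ and

$$S'=\operatorname{diag}(I_a+X/2,\ I_b-Y/2,\ 1),\qquad X,Y\succeq0.$$

The mean difference satisfies $\|m\|\le M$, and its last entry is $1-\operatorname{tr}X-\operatorname{tr}Y\ge0$. This set is compact and convex, with covariance dimension at most $d$. Either the last entry of $m$ is at least $1/2$, or an eigenvalue of $X$ or $Y$ is at least $1/(2k)$. Hence $v_1$ has a positive lower bound independent of $M$.

Consider a hyperplane with unit normal $\nu$. If $|\nu_k|\ge1/M$, the choice $X=Y=0$, $m=\nu/\nu_k$ gives $f=0$. Otherwise $\nu$ is within $O(1/M)$ of a unit vector with last entry zero. For that vector, the choice made in Part 1, with $m=0$, gives $f=0$. The zero-mean parameters form a compact set independent of $M$, so uniform continuity gives $w_{k-1}\to0$ as $M\to\infty$. Fix $M$ with $w_{k-1}<v_1$.

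*General $p$.* Use primes for the quantities of either example above, with $M=0$ in Part 1. Put $n=p-1+k$, $S=\operatorname{diag}(\Lambda I_{p-1},S')$ and $m=(0,m')$. Then

$$v_p\ge(p-1)\varphi(\Lambda)+v_1'.$$

For a unit vector $\nu$, the trace and determinant of the restriction of $S$ to $\nu^\perp$ are $\operatorname{tr}S-\nu^\top S\nu$ and $(\det S)\,\nu^\top S^{-1}\nu$. Therefore

$$f(\nu^\perp;\theta)=\operatorname{tr}\varphi(S)+1-\nu^\top S\nu-\log(\nu^\top S^{-1}\nu)+\|m\|^2-(\nu^\top m)^2. \tag{12}$$

Let $\beta$ be the squared norm of the first $p-1$ entries of $\nu$.

If $\beta>1/2$ and $\Lambda\ge 2$, then (12) is at most

$$(p-1)\varphi(\Lambda)+k+M^2+1-\Lambda/2+\log\Lambda.$$

For large $\Lambda$ this is below $(p-1)\varphi(\Lambda)$.

If $\beta\le1/2$, write the last $k$ entries of $\nu$ as $\sqrt{1-\beta}\,\nu'$. Apply (12) to both $\nu$ and $\nu'$, and use $S'\preceq\frac32I$ and $-\log(1-\beta)\le2\beta$. This gives

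$$f(\nu^\perp;\theta)\le(p-1)\varphi(\Lambda)+f'(\nu'^\perp;\theta')+\beta\big(\tfrac72+M^2-\Lambda\big).$$

Every proper subspace lies in a hyperplane. So for large $\Lambda$,

$$w_{n-1}\le(p-1)\varphi(\Lambda)+w'_{k-1}<v_p.$$

Here $n=p-1+\rho(d+1)$ in Part 1 and $n=p+\rho(d)$ in Part 2. ∎

**Proof of Theorem 6.** Fact (F2) gives $v_p\le pv_1$.

*Proof that $w_{2d+3}\ge v_1$.* Fix $t<v_1$. For a unit vector $e$, $\alpha>0$ and $b\in\mathbb R$, consider the affine function

$$h(\theta)=2b\,e^\top m-b^2+(1-1/\alpha)\,e^\top S_1e-(t+\log\alpha)\,e^\top S_0e.$$

Since $\varphi(x)=\max_{\alpha>0}\{(1-1/\alpha)x-\log\alpha\}$, the maximum of $h(\theta)$ over $\alpha$ and $b$ is

$$e^\top S_0e\,\big(f(\operatorname{span}e;\theta)-t\big).$$

So at each $\theta\in\mathcal U$ some such function is positive. By compactness, finitely many functions $h_j$, with parameters $(e_j,\alpha_j,b_j)$, have a positive maximum everywhere on $\mathcal U$. The minimax theorem gives weights $a_j\ge0$ with $\sum_ja_jh_j>0$ on $\mathcal U$. Define

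$$A_j=e_j^\top S_0e_j,\qquad B_j=(1-1/\alpha_j)\,e_j^\top S_1e_j-(t+\log\alpha_j)A_j,$$

$$g=\sum_ja_jb_je_j,\qquad K=\sum_ja_jb_j^2,\qquad A=\sum_ja_jA_j,\qquad B=\sum_ja_jB_j.$$

Then $2g^\top m-K+B>0$ on $\mathcal U$, and the Cauchy-Schwarz inequality gives $g^\top S_0g\le KA$.

For any $V$ containing $g$, (1) implies $(g^\top m)^2\le\mu(V;\theta)\,g^\top S_0g$. Hence

$$2g^\top m-K\le2\sqrt{\mu(V;\theta)KA}-K\le\mu(V;\theta)A,$$

and so

$$\mu(V;\theta)A+B>0\qquad\text{on }\mathcal U. \tag{13}$$

The means now enter only through $g$. Each pair $(A_j,B_j)$ is a pair of affine functions on $\mathcal S$, and such pairs form a vector space of dimension at most $2d+2$. By Carathéodory's theorem for cones, $(A,B)$ is a nonnegative combination of at most $2d+2$ of them. Let $V$ be spanned by $g$ and the corresponding vectors $e_j$.

By (13), for each $\theta$ some retained index satisfies $\mu(V;\theta)A_j+B_j>0$. Since $B_j/A_j\le c(\operatorname{span}e_j;\theta)-t$, fact (F1) gives $f(V;\theta)>t$. Letting $t\uparrow v_1$ proves the claim.

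*Proof that $w_{(d+1)p+1}\ge v_p/(d+2)$.* The function $c$ depends on $\theta$ only through $\sigma=(S_0,S_1)$. For every subspace $W$ and every convex combination,

$$c\Big(W;\sum_ia_i\sigma_i\Big)\le\sum_ic(W;\sigma_i). \tag{14}$$

To see this, take independent zero-mean Gaussian observations $x_i$ with covariance pairs $\sigma_i$. Their KL distances add. The statistic $\sum_i\sqrt{a_i}\,x_i$ has covariance pair $\sum_ia_i\sigma_i$, so (14) is the data processing inequality.

We may assume $v_p>0$. Fix $0<t<v_p/(d+2)$. For each $W$ with $\dim W\le p$, let

$$\mathcal K_W=\operatorname{conv}\{\sigma\in\mathcal S:\ c(W;\sigma)\le t\}.$$

By Carathéodory's theorem and (14), $c(W;\cdot)\le(d+1)t$ on $\mathcal K_W$. Let $\mathcal K_0$ be the set of covariance pairs of those $\theta\in\mathcal U$ with $m^\top S_0^{-1}m\le t$. All these sets are compact and convex; for $\mathcal K_0$ this uses the joint convexity of $m^\top S_0^{-1}m$.

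A point common to all of them would give a $\theta\in\mathcal U$ with $f(W;\theta)\le(d+2)t<v_p$ for every $W$, which is impossible. By Helly's theorem, there are $W_1,\dots,W_{d+1}$ with

$$\mathcal K_0\cap\mathcal K_{W_1}\cap\dots\cap\mathcal K_{W_{d+1}}=\emptyset.$$

Let $\mathcal U'$ be the compact convex set of those $\theta\in\mathcal U$ whose covariance pair lies in every $\mathcal K_{W_j}$. On $\mathcal U'$ we have $m^\top S_0^{-1}m>t$. As in [3], the minimax theorem gives one vector $g$ with $2g^\top m-g^\top S_0g>t$ on $\mathcal U'$. Here $g$ may be restricted to a ball containing all the vectors $S_0^{-1}m$, and we take $g=0$ if $\mathcal U'$ is empty.

Put $V=W_1+\dots+W_{d+1}+\operatorname{span}g$. If $\theta\in\mathcal U'$, then $\mu(V;\theta)>t$. If $\theta\notin\mathcal U'$, then $c(V;\theta)\ge c(W_j;\theta)>t$ for some $j$. Thus $w_{(d+1)p+1}\ge t$, and letting $t\uparrow v_p/(d+2)$ completes the proof. ∎
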